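# A Sharp Stability Threshold For Self-Exciting Networks Grown By Edge Attachment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study marked Hawkes models of network growth in which every completed copy of a motif raises the rate of later updates. Each update glues a bounded random graph to one existing edge, and both attachment weights and excitation decay exponentially. From a finite matrix we compute a branching ratio $R(\alpha)$ for a network growing at exponential rate $\alpha$. Under an explicit condition that limits the effect of hubs, the process is stable if $\sup_{\alpha\ge0}R(\alpha)<1$. It is unstable whenever the supremum exceeds one. The supremum need not be attained at zero. The transition can therefore be discontinuous, and a network with arbitrarily small steady-rate branching ratio $R(0)$ can be unstable. Under the conditions for stability we also prove a law of large numbers and, for fully recorded updates and noncollinear motif statistics, asymptotic normality of the maximum likelihood estimator.

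## 1 Introduction

Hawkes processes describe activity that feeds on itself (Hawkes 1971). In the linear case, one number separates steady activity from runaway growth: the mean number of events triggered by an event (Hawkes & Oakes 1974). In a growing network this number is no longer a parameter. The effect of an edge depends on the triangles and stars to which it belongs. These depend in turn on how quickly the network grew, because old nodes lose their ability to attract links.

General stability results control such feedback by a worst-case bound. Brémaud & Massoulié (1996) use a Lipschitz contraction, and Morariu-Patrichi & Pakkanen (2017) use domination by a linear Hawkes process. Clinet (2022) obtains ergodicity and likelihood asymptotics for Markov marks, assuming in the univariate case that the largest branching ratio over all states is below one. An exact criterion must use some structure, since stationarity is undecidable for signed ReLU Hawkes processes (Baeumer & Kresin 2026).

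On the network side, Farajtabar et al. (2017) model the joint evolution of activity and links. Liu et al. (2024) find an abrupt transition caused by triadic closure on a fixed node set. Garavaglia, van der Hofstad & Woeginger (2017) give an exact survival criterion for preferential attachment trees with aging. Their nodes reproduce independently, a property that is lost when one mechanism sets the time of an update and another sets its location.

The closest work is the HawkesNet framework of Clark, Kresin & Jones-Todd (2025), which allows excitation to depend on the current graph. They prove stability by contraction and observe that unbounded motif participation defeats this method. They leave sharper stability conditions and large-window likelihood theory open.

We address both questions for networks in which each update attaches at one edge, with exponential decay and nonnegative feedback from connected motifs. Under a condition on hubs (Assumption 3.3), we locate the stability threshold exactly, although the critical point itself is not treated. To our knowledge this is the first exact threshold for a Hawkes process driven by the motif counts of its own network. The threshold involves every possible growth rate, because fast growth creates the motifs that can sustain it.

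Section 2 defines the model and Section 3 constructs $R$. Section 4 states the results, and Section 5 discusses their limits. The main proofs are in the appendices.

## 2 Dynamic Network Point Process Setup

### 2.1 Network updates

A *template* is a finite simple graph with at least one edge, an ordered pair of nonadjacent nodes called its *feet*, and a probability vector $\omega$ on its oriented edges. Fix a law on finitely many templates and an aging rate $\tau>0$.

Update 1 occurs at $t_1=0$ and creates the *seed*. This is any finite simple graph with given edge ages and a probability vector $\omega$ on its oriented edges. Define the aged number of updates
$$W(t)=\sum_{t_j\le t}e^{-\tau(t-t_j)}.$$

**Definition 2.1 (Edge attachment).** Update $n\ge2$ chooses an oriented edge, its *anchor*. An oriented edge $e$ created by update $j$ is chosen with probability
$$\omega(e)e^{-\tau(t_n-t_j)}/W(t_n-),$$
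and then $\pi(n)=j$ is the *parent* of $n$. An independent template is added to the graph. Its feet are identified with the endpoints of the anchor, and all its other nodes are new.

Let $G_n$ be the graph and $\mathcal F_n$ the history after update $n$. Put $\mathcal F_{n-}=\sigma(\mathcal F_{n-1},t_n)$ and $s_n=t_n-t_{n-1}$. For a process $Y$, write $Y_{n-}$ and $Y_n$ for its values just before and just after update $n$. The number of updates in $[0,t]$ is $N(t)$, which is infinite after an explosion.

### 2.2 Motif feedback

Fix connected graphs $H_1,\dots,H_d$, each with between 1 and $k$ edges. Give each edge $e$ of $H_i$ a discount rate $\gamma_{i,e}\ge0$. For $n\ge2$, set
$$f_{n,i}=\sum_{\varphi}\exp\Big(-\sum_{e\in H_i}\gamma_{i,e}\,\mathrm{age}_{t_n}(\varphi(e))\Big).$$
The sum is over embeddings $\varphi$ of $H_i$ in $G_n$ that use an edge of update $n$. When all $\gamma_{i,e}$ vanish, these are the usual change statistics, up to symmetry factors.

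**Definition 2.2 (Motif-excited HawkesNet).** For $\mu,\beta,K_1,\dots,K_d>0$, updates occur with intensity
$$\lambda(t)=\mu+V(t-),\qquad V(t)=\sum_{t_j\le t}F_je^{-\beta(t-t_j)},\qquad F_j=\sum_iK_if_{j,i},$$
with $F_1=0$. Their marks follow Definition 2.1.

## 3 The branching ratio of a growing network

### 3.1 Pattern counts

An *instance* is a list of at most $k$ oriented edges of the network, with repetitions allowed, that form a connected graph. Each entry is labeled either *port* or with one of the rates $\gamma_{i,e}$. The *type* of an instance records its labels and which endpoints coincide. Thus the embeddings of $H_i$ are the instances of one type without ports, which we call a motif type.

At time $t$, a port entry $e$ from update $j$ has weight $\omega(e)e^{-\tau(t-t_j)}$. An entry labeled $\gamma$ has weight $e^{-\gamma\,\mathrm{age}_t(e)}$. The weight of an instance is the product of the weights of its entries.

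An *end-block* of a connected graph is a block containing at most one cut node. An edge or a 2-connected graph has one end-block, and a $j$-star has $j$. Let $\ell$ be the largest number of end-blocks among the $H_i$. Let $\mathcal S$ be the finite set of types with at least two entries, a port as last entry, and at most $\ell$ end-blocks.

For $\sigma\in\mathcal S$, let $X_\sigma(t)$ be the total weight of the instances of type $\sigma$. Between updates it decays at a constant rate $\tau+D_\sigma$, with $D_\sigma\ge0$. Write
$$D=\mathrm{diag}(D_\sigma),\qquad x=X/W,\qquad \xi_n=X_n-X_{n-}.$$

**Lemma 3.1 (Closed mean equations).** There are a nonnegative matrix $A$, nonnegative vectors $a,b$, and a number $a_0\ge0$ such that, for $n\ge2$,
$$\mathbb E[\xi_n\mid\mathcal F_{n-}]=b+Ax_{n-},\qquad \mathbb E[F_n\mid\mathcal F_{n-}]=a_0+a\cdot x_{n-}.\tag{1}$$
They are obtained by finite enumeration from the templates and motifs. Only $a_0$ and $a$ depend on $K$, and they do so linearly.

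**Definition 3.2 (Branching ratio at growth rate $\alpha$).** For $c>0$, put
$$B_c=(I+D/c)^{-1},\qquad x^*(c)=\sum_{g\ge0}(B_cA)^gB_cb.$$
Infinite values are allowed, with $0\cdot\infty=0$. For $\alpha\ge0$, define
$$J(\alpha)=a_0+a\cdot x^*(\tau+\alpha),\qquad R(\alpha)=\frac{J(\alpha)}{\alpha+\beta},\qquad R^*=\sup_{\alpha\ge0}R(\alpha).$$

The function $J$ is nondecreasing, so $R$ need not be monotone.

For $i,j\in\{1,2\}$, let $P_{ij}$ be the probability that an edge drawn from $\omega$ in a random template has foot $i$ as its $j$th endpoint. Let $p$ be the spectral radius of $P$. This is the exponent that governs the growth of hubs.

**Assumption 3.3 (Moderate hubs).** $p\ell<1$.

The role of $\ell$ parallels the transitions in subgraph counts found by Garavaglia & Stegehuis (2019). The assumption does not make $F_n$ bounded.

**Proposition 3.4.** Under Assumption 3.3, the spectral radius of $A$ is at most $p\ell$. Hence $x^*(c)=(I+D/c-A)^{-1}b$, and $J$ is a bounded rational function on $[0,\infty)$. If the update times are prescribed as $t_n=\alpha^{-1}\log n$ with $\alpha>0$, then $\mathbb EF_n\to J(\alpha)$.

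Thus $R(\alpha)$ is the discounted mean offspring of an update in a network made to grow at rate $\alpha$. We call its limit $R(0)$ the *steady-rate branching ratio*.

### 3.2 Examples

**Example 1 (Preferential attachment with degree feedback).** The template joins a new node $w$ to the first foot $u$, with $\omega(u,w)=p$ and $\omega(w,u)=1-p$. The spectral radius of $P$ is then $p$. Without aging, this is the affine preferential attachment rule generated by redirection (Krapivsky & Redner 2001).

Take the undiscounted 2-star as motif, scaled so that $F_n$ is $K$ times the degree of the target node before the update. Assumption 3.3 reads $p<1/2$. A single update can have arbitrarily large influence, so the contraction condition of Clark et al. (2025) fails for every $K>0$.

Let $\delta_u$ be the total port weight of the edges leaving $u$. Put
$$X_1=\sum_u\delta_u\deg u,\qquad X_2=\sum_u\delta_u^2,\qquad v=p^2+(1-p)^2,$$
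and $x_i=X_i/W$. The two sums decay at rates $\tau$ and $2\tau$. Their mean jumps are $px_1+x_2+1$ and $2px_2+v$, and $F_n$ has conditional mean $Kx_1$. Solving for the limit in Proposition 3.4 gives
$$R(\alpha)=\frac{K}{(1-p)(\alpha+\beta)}\left(1+\frac{v}{1-2p+\tau/(\tau+\alpha)}\right).\tag{2}$$

**Example 2 (Triadic closure with triangle feedback).** With probability $\varpi>0$, join a new node to both feet, as in Dorogovtsev, Mendes & Samukhin (2001), and take $\omega$ uniform. Otherwise use the template of Example 1, with any weights.

Let each edge contribute $Ke^{-\beta\,\mathrm{age}}$ to the intensity for every triangle that currently contains it, ignoring triangles of the seed. This is Definition 2.2 for a triangle with rate $\beta$ on one edge and rate zero on the others. Both row sums of $P$ are below one and $\ell=1$, so Assumption 3.3 holds. A new triangle contributes $K(2+e^{-\beta\,\mathrm{age}(\text{anchor})})$, which gives
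$$R(\alpha)=\frac{K\varpi}{\alpha+\beta}\left(2+\frac{\tau+\alpha}{\tau+\alpha+\beta}\right).$$
This function is decreasing, so $R^*=R(0)$.

## 4 Stability and inference

### 4.1 The threshold

**Theorem 4.1 (Sharp stability threshold).** Consider the process of Definition 2.2, with any seed.

(a) If Assumption 3.3 holds and $R^*<1$, the process does not explode. For every $q\ge1$,
$$\sup_n\mathbb E(W_n+V_n)^q<\infty,\qquad \mathbb EN(T)^q\le C_q(1+T)^q.$$

(b) If $R^*>1$, then $N(t)/t\to\infty$ almost surely. For each $\alpha>0$ with $R(\alpha)>1$, there is an event of positive probability on which
$$\liminf_{t\to\infty}t^{-1}\log N(t)\ge\alpha.$$

(c) If Assumption 3.3 also holds in (b), then almost surely on that event,
$$\limsup_{t\to\infty} t^{-1}\log N(t)\le\max\{\alpha':R(\alpha')=1\}.$$

The idea of the proof is a change of clock. Put $c=V/W$ and measure time by $du=\lambda\,dt/W$. At high activity, (1) suggests the equations
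$$\frac{dx}{du}=b+Ax-x-\frac{Dx}{c},\qquad \frac{dc}{du}=a_0+a\cdot x+\tau-\beta-c.\tag{3}$$
In this clock, each right-hand side is nondecreasing in the other variables. The system is therefore cooperative (Smith 1995), and arbitrary bursts can be compared with exponential growth. Its equilibria with $c\ge\tau$ correspond to the roots of $R(c-\tau)=1$.

The main difficulty is that an old hub can produce a jump much larger than the current activity, so that (3) fails. Appendices B and C control these jumps. Appendix D proves (b) and (c).

**Corollary 4.2 (Discontinuous transition).** Suppose that Assumption 3.3 holds and $R(0)<R^*$. Let $\alpha_c>0$ maximize $R$, and multiply all couplings $K_i$ by $\kappa$. The process is stable for $\kappa<1/R^*$. For every $\kappa>1/R^*$, it grows at exponential rate at least $\alpha_c$ with positive probability.

In Example 1 with $p<1/2$, we have $R(0)<R^*$ exactly when
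$$\beta v>2\tau(1-p)(2-2p+v).\tag{4}$$
For every $\varepsilon>0$, that example contains unstable models with $R(0)<\varepsilon$.

*Proof.* The first part follows from Theorem 4.1, since $R$ is linear in $K$. In (2), $J$ is concave, so $R(0)<R^*$ if and only if $\beta J'(0)>J(0)$. This is (4). As $\beta\to\infty$, the ratio $R(0)/R^*$ tends to $J(0)/J(\infty)$, which tends to zero as $p\uparrow1/2$. ∎

For instance, $p=2/5$, $\tau=1$, $\beta=30$ and $K=9$ give $R(0)=43/60$ but $R(9)=41/39$.

### 4.2 Likelihood and parameter estimation

**Theorem 4.3 (Law of large numbers).** Suppose that Assumption 3.3 holds and $R^*<1$. Then $N(T)/T$ converges almost surely to a constant in $(0,\infty)$. The averages
$$n^{-1}\sum_{j=2}^n f_j\qquad\text{and}\qquad n^{-1}\sum_{j=2}^n f_jf_j^\top$$
converge in $L^1$ to constants. We call the second limit $\Sigma$.

Suppose now that the times, anchors and templates are recorded on $[0,T]$. Treat the seed, the template law and the rates $\gamma_{i,e}$ as known. Let $\vartheta=(\mu,K,\beta,\tau)$ range over a compact convex set $\Theta\subset(0,\infty)^{d+3}$, with the true value $\vartheta_0$ in its interior. Let $\hat\vartheta_T$ maximize the log-likelihood $l_T$ over $\Theta$.

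**Theorem 4.4 (Asymptotic normality).** Suppose that Assumption 3.3 holds, $R^*<1$ at $\vartheta_0$, and $\Sigma$ is nonsingular. Then $\hat\vartheta_T$ is consistent, and $-T^{-1}\nabla^2l_T(\hat\vartheta_T)$ converges in probability to a positive definite matrix $\mathcal I$. Moreover,
$$\sqrt T(\hat\vartheta_T-\vartheta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}).$$

Both theorems are proved in Appendix E. In Examples 1 and 2, $\Sigma$ is a positive scalar, so Hessian standard errors are valid at every parameter below the threshold.

## 5 Discussion

For the networks studied here, a branching ratio computed at steady activity does not certify stability. One must also ask whether the network would sustain faster growth once that growth had begun. Theorem 4.1 shows that it suffices to test exponential growth. Under Assumption 3.3, this means maximizing one rational function.

We do not treat $R^*=1$. Part (a) does not cover $p\ell\ge1$, which includes $p=1/2$ in Example 1. Exponential growth is proved only with positive probability. Finally, the two mark distributions featured by Clark et al. (2025) choose several targets with different weighting rules, and so lie outside Definition 2.1. Whether they obey an analogous criterion under motif feedback remains open.

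## Appendix A. The genealogy of instances

Throughout the appendices, $C$ denotes a constant that may change from line to line, and $|\cdot|$ is the $\ell^1$ norm. We count only instances whose type is in $\mathcal S$ or is a motif type.

An instance is *born* at the latest update that supplies one of its entries. It is *original* if that update supplies all its entries. Otherwise, its *predecessor* is obtained by deleting the entries from that update and appending the update's anchor as a port.

*Proof of Lemma 3.1.* We first check that predecessors have types in $\mathcal S$. Let $H$ be the graph of an instance, $H'$ the graph of its predecessor, and $uv$ the anchor. New edges meet old edges only at $u$ or $v$, so $H'$ is connected.

Suppose that $H'$ has several blocks. An end-block that does not contain the edge $uv$ has neither $u$ nor $v$ as a non-cut node, so it is also an end-block of $H$. If an end-block contains $uv$, its old edges in $H$ together with the new edges meet the rest of $H$ in a single node. They therefore contain a further end-block of $H$. Thus $H'$ has no more end-blocks than $H$.

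Fix an instance of type $\sigma'\in\mathcal S$ with current weight $w$. Its last entry becomes the anchor with probability equal to that entry's weight divided by $W_{n-}$. The ways to replace this entry by template edges and obtain type $\sigma$ depend only on $\sigma'$, $\sigma$ and the template. Each such successor keeps the weights of the other entries, and its new entries have weights determined by the template.

The expected total weight of these successors is therefore $A_{\sigma\sigma'}w/W_{n-}$ for a constant $A_{\sigma\sigma'}\ge0$. Original instances contribute a constant $b_\sigma$. This proves the first identity in (1). The same argument applies when $\sigma$ is a motif type, and gives the second. ∎

Let *bag $n$* be the node set of update $n$, including its feet. Let $G_n^+$ be obtained by making each bag a clique. The bags, arranged along the parent tree, form a tree decomposition. Hence $G_n^+$ is chordal and each of its cliques lies in a bag. All distances below are measured in $G_n^+$. Later updates do not change them.

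The *trace* of an instance is the set of birth indices of the instance and of all its iterated predecessors.

**Lemma A.1.** The trace is connected in the parent tree and contains every update that supplies an entry. If $j$ is in the trace, the instance has a node within distance $k$ of bag $j$.

*Proof.* The first statement follows by induction along predecessors. For the second, it suffices to show that the instance shares a node with its iterated predecessor born at $j$.

Color one entry of that predecessor red and the others blue. When an entry is replaced, let its replacements inherit its color. No node acquires a second color in this process. The final instance is connected and uses both colors, so it has a node of both colors. That node was present at the start. ∎

## Appendix B. Estimates valid for any timing

Here the times may follow any rule that fixes $t_n$ before the $n$th anchor and template are drawn. Ties are allowed.

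Put $Z_n=\sum_{j\le n}e^{\tau t_j}$. Since $Z_{n-1}/Z_n=1-1/W_n$,
$$\sum_{i=j+1}^n\frac1{W_i}\le\log\frac{Z_n}{Z_j}\le\tau(t_n-t_j)+\log W_n.\tag{5}$$
Also $\mathbb P(\pi(i)=j\mid\mathcal F_{i-})\le1/(i-j)$. An exponential moment bound therefore gives
$$\mathbb P(j\text{ has more than }y\text{ children among the next }M\text{ updates})\le CM^2e^{-y}.\tag{6}$$

Fix $n$ and a large integer $m$. Put $n_0=\max(n-m^3,0)$. For $l=1,2,3$, put $n_l=n_0+lm^2$ if $n_0>0$, and $n_l=0$ otherwise. The graph $G_0$ is empty. An event is *negligible* if its probability is $O(m^{-q})$ for every $q$, uniformly in $n$.

**Lemma B.1 (Local counts).** Let $p\ell<\theta<1$. Outside a negligible event, the following holds whenever $W_i\le m$ for all $i\in(n_0,n]$. For each $i\in(n_1,n]$, the set $\mathcal N_i$ of nodes of $G_n$ within distance $5k$ of bag $i$ avoids $G_{n_0}$ and carries at most $m^\theta$ instances.

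*Proof.* Choose $p<p''<p'<\rho<\theta/\ell$. Choose a positive probability vector $r$ with $Pr\le p''r$.

*Step 1: a potential.* Let $\mathcal J$ be $\{j\}$ or $\{1,\dots,j\}$, and let $U$ be the union of its bags. For an update $i$ in $\mathcal J$ or descended from it, put
$$\phi_i=\sum_{e=(u,v)\text{ in update }i}\omega(e)\big(r_1z^{\mathrm{dist}(u,U)}+r_2z^{\mathrm{dist}(v,U)}\big)\in[0,1],$$
where $z\in(0,1)$. Put $\phi_i=0$ for all other updates. Define
$$y_i=W_i^{-1}\sum_{l\le i}\phi_le^{-\tau(t_i-t_l)}.$$
A new node is one step farther from $U$ than the nearer foot. Take $z$ so small that $p''+z/\min(r_1,r_2)\le p'$. Then, for $i>j$,
$$\mathbb E[\phi_i\mid\mathcal F_{i-}]\le p'y_{i-1},\qquad y_i=(1-1/W_i)y_{i-1}+\phi_i/W_i.\tag{7}$$

*Step 2: forgetting.* Take $\mathcal J=\{1,\dots,j\}$. While $W\le m$, (7) contracts the mean of $y$ by the factor $1-(1-p')/m$ at each step. If bag $i$ is within distance $5k$ of $U$, then $\phi_i\ge z^{5k+1}$. Hence
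$$\mathbb P\Big(\mathrm{dist}(\text{bag }i,G_j)\le5k,\ \max_{j<l\le i}W_l\le m\Big)\le Ce^{-(1-p')(i-j)/m}.\tag{8}$$
Taking $j=n_0$ proves the avoidance claim.

*Step 3: the size of a ball.* Take $\mathcal J=\{j\}$ with $j>n_0$. Let $g(w)=\Gamma(w+1)/\Gamma(w+\rho)$. This function increases on $[0,\infty)$. For $w\ge1$ it satisfies
$$g(w)/w\asymp w^{-\rho},\qquad g(w)(w-1+\rho)/w=g(w-1).$$
Put $M=C_1m^\rho$ and
$$\Psi_i=\sum_{j<l\le i}\phi_l+Mg(W_i)y_i.$$
The coefficient of $\phi_i$ in $\Psi_i$ is $\chi=1+Mg(W_i)/W_i\le CM$. Choose $C_1$ large and then $\delta$ small. Whenever $W_i\le m$, we then have
$$p'(e^{\delta\chi/M}-1)\le\rho\,\delta g(W_i)/W_i.$$
For $\phi\in[0,1]$ and $u\ge0$, we have $\mathbb Ee^{u\phi}\le\exp((e^u-1)\mathbb E\phi)$. With (7), this gives
$$\mathbb E[e^{\delta\Psi_i/M}\mid\mathcal F_{i-}]\le\exp\Big(\frac\delta M\sum_{j<l<i}\phi_l+\delta g(W_i-1)y_{i-1}\Big)\le e^{\delta\Psi_{i-1}/M},$$
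because $W_i-1\le W_{i-1}$. Also $\Psi_j\le CM$. Outside a negligible event, we conclude that $\sum_{j<l\le n}\phi_l\le M\log^2m$ for every $j\in(n_0,n]$.

The bags meeting $\mathcal N_i$ form a subtree. Its top index $j$ exceeds $n_0$, and all these bags lie within distance $10k+1$ of bag $j$. Each has $\phi\ge z^{10k+2}$. So $\mathcal N_i$ spans at most $Cm^\rho\log^2m$ edges.

*Step 4: counting instances.* By (6), we may assume that each update in $(n_0,n]$ has at most $\log^2m$ children in that range. Every template edge has a new endpoint. The bags containing two given nodes therefore consist of one bag and some of its children. Hence adjacent nodes of $G_n^+[\mathcal N_i]$ have at most $C\log^2m$ common neighbors.

In a chordal graph, every path of length at least two between adjacent nodes visits a common neighbor. Nonadjacent nodes are separated by a clique (Dirac 1961), and cliques here have bounded size. In either case, a set of at most $C\log^2m$ nodes meets the interior of every path of length at least two between the two nodes. By induction on length, any two nodes of $G_n^+[\mathcal N_i]$ are joined by at most $(\log m)^C$ simple paths of length at most $k$.

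Given an instance, choose one edge in each of its end-blocks. No single node separates another node from all the remaining chosen endpoints. By Menger's theorem, every node of the instance lies on a simple path between two chosen endpoints. The number of instances is thus at most $(m^\rho)^\ell(\log m)^C\le m^\theta$. ∎

*Proof of Proposition 3.4.* Take a seed containing an instance of each type in $\mathcal S$ with positive weight. Set all $t_n=0$, so that $W_n=n$. Consider the mean weight vector of the instances whose trace contains 1. At update $n$ it is multiplied by $I+A/(n-1)$. Pairing with a left Perron vector shows that its norm is at least a constant times $n^{\mathrm{spr}(A)}$.

By Lemma A.1, these instances lie in $\mathcal N_1$. Their number is always $O(n^k)$, so Lemma B.1 with $m=n$ bounds the mean by $O(n^\theta)$. Letting $\theta\downarrow p\ell$ proves the spectral bound.

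For $t_n=\alpha^{-1}\log n$ and $c=\tau+\alpha$, we have $W_n\sim\alpha n/c$ and $s_nW_n\to1/c$. By (1),
$$\mathbb Ex_n-\mathbb Ex_{n-1}=W_n^{-1}\big(b-(I+D/c-A+o(1))\mathbb Ex_{n-1}\big).$$
The matrix $I+D/c-A$ is a nonsingular M-matrix, so its eigenvalues have positive real parts. Hence $\mathbb Ex_n\to x^*(c)$ and $\mathbb EF_n\to J(\alpha)$. ∎

## Appendix C. Stability

Assumption 3.3 is in force. Fix $\theta\in(p\ell,1)$ and put $Q=W+V+|X|$. The variables $E_i=\int_{t_{i-1}}^{t_i}\lambda(t)\,dt$ are independent standard exponentials.

### C.1 A bound on total counts

The next proof uses the disjoint-family device of Erdős & Tetali (1990), applied to traces.

**Lemma C.1.** Let $\varepsilon>0$. Outside a negligible event, if $Q_i\le m$ for all $i\in(n_0,n]$, then
$$Q_i\le m^\varepsilon(W_i+m^\theta)\qquad\text{for all } i\in(n_2,n].$$

*Proof.* Since $\mathrm{spr}(A)<1$, there are $h_\sigma>0$ and $\theta_0<1$ with
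$$\sum_\sigma h_\sigma A_{\sigma\sigma'}\le\theta_0h_{\sigma'}\qquad(\sigma'\in\mathcal S).$$
We can include the motif types in this sum by taking their $h_\sigma$ small.

The *mass* of an instance of type $\sigma\in\mathcal S$ is $h_\sigma$ times its weight. The mass of a motif instance starts at $h_\sigma$ times its weight at birth and decays at rate $\tau$. All masses are bounded and decay at rate at least $\tau$.

Let $Y^{(q)}$ be the sum of the products of masses over ordered $q$-tuples of instances whose traces are pairwise disjoint and contained in $(n_0,\infty)$. Put $y^{(q)}=Y^{(q)}/W^q$ and $y^{(0)}=1$.

A tuple created at update $i$ has exactly one new member. Delete that member if it is original, and otherwise replace it by its predecessor. The traces remain disjoint. With $u=1/W_i$, this gives
$$\begin{aligned}\mathbb E[y_i^{(q)}\mid\mathcal F_{i-}]&\le\big((1-u)^q+q\theta_0u(1-u)^{q-1}\big)y_{i-1}^{(q)}+Cqu\,y_{i-1}^{(q-1)}\\&\le\big(1-(1-\theta_0)u\big)y_{i-1}^{(q)}+Cqu\,y_{i-1}^{(q-1)}.\end{aligned}$$
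A positive linear combination of $y^{(1)},\dots,y^{(q)}$, with rapidly decreasing coefficients, therefore has drift bounded above by a constant. Hence $\mathbb Ey_i^{(q)}\le C_qm^3$ on $(n_0,n]$. Except with probability $C_qm^{6-\varepsilon q/2}$, we have $y_i^{(q)}\le m^{\varepsilon q/2}$ throughout that range.

Let $Y$ be the total mass of the instances born after update $n_1$. By Lemmas A.1 and B.1, their traces lie in $(n_0,\infty)$, and each trace meets the traces of at most $m^\theta$ instances. Choosing the members of a tuple one at a time gives
$$Y^{(q)}\ge(Y-Cqm^\theta)_+^q.$$
Since $q$ is arbitrary, $Y_i\le m^{\varepsilon/2}(W_i+m^\theta)$ outside a negligible event.

This bounds the part of $X$ born after $n_1$. For the corresponding part $V'$ of $V$, variation of constants gives
$$V_i'=\sum_{n_1<j\le i}F_je^{-\tau(t_i-t_j)}+(\tau-\beta)\int_0^{t_i}e^{-\tau(t_i-t)}V'(t)\,dt\le CY_i+\tau W_i\max_{n_1<j\le i}E_j.$$
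The maximum is at most $\log^2m$ outside a negligible event.

Finally, if $n_0>0$, then (5) gives $t_{n_2}-t_{n_1}\ge m/(2\tau)$. The contribution of everything born by update $n_1$ is thus exponentially small after update $n_2$. ∎

### C.2 A Lyapunov function

We use a smooth version of the max-separable construction for monotone systems (Dirr et al. 2015).

**Lemma C.2.** Let $\alpha_0\ge0$, and suppose that $R(\alpha)<1$ for all $\alpha\ge\alpha_0$. There are constants $L,\eta>0$ and a function $\Lambda$ of $(W,V,X)$ with
$$Q/C\le\Lambda\le CW(Q/W)^L\tag{9}$$
and the following property. For each $q\ge1$ there is $\varepsilon_0>0$ such that $e^{q(\eta-\alpha_0)t}\Lambda(t)^q$ is a supermartingale when it is:

- started at any update with $W>1/\varepsilon_0$;
- stopped when $W$ falls to $1/\varepsilon_0$;
- sent to zero at an explosion, or at the first update with $1+F_i+|\xi_i|>\varepsilon_0W_{i-}$.

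*Proof.* The function $c\mapsto a_0+a\cdot x^*(c)+\tau-\beta-c$ is continuous, negative on $[\tau+\alpha_0,\infty)$, and asymptotic to $-c$. We can therefore choose $c_0\in(0,\tau+\alpha_0)$ and $\delta>0$ such that
$$u(c)=(I+D/c-A)^{-1}(b+\delta c\mathbf 1)$$
satisfies
$$a_0+a\cdot u(c)+\tau-\beta\le(1-\delta)c\qquad(c\ge c_0).\tag{10}$$

The inverse matrix is entrywise nondecreasing in $c$ and lies between $B_{c_0}$ and $(I-A)^{-1}$. Each $u_\sigma$ is thus rational with linear growth, with $u_\sigma'\asymp1$ and $u_\sigma''=O(1/c)$. Extend it to a $C^2$ diffeomorphism of $[0,\infty)$, and call the inverse $h_\sigma$.

Add a coordinate $x_0=V/W$, with $h_0$ the identity, and put $\bar x=(x_0,x)$. For $L\ge2$, define
$$S=\max\big(c_0,\max_\sigma h_\sigma(x_\sigma)\big),\qquad \psi=c_0^L+\sum_\sigma h_\sigma(x_\sigma)^L,\qquad \Lambda=W\psi,$$
where $\sigma$ ranges over $\mathcal S\cup\{0\}$. Since $S\asymp Q/W$, (9) holds.

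*The mean drift.* Consider the vector field
$$\Phi_\sigma=-D_\sigma x_\sigma+x_0(b+Ax-x)_\sigma,\qquad \Phi_0=x_0(a_0+a\cdot x+\tau-\beta-x_0).$$
We have $x\le u(S)$ and $x_0\le S$. Hence, for $\sigma\in\mathcal S$,
$$\Phi_\sigma\le x_0\big(-\delta S+(1+D_\sigma/S)(u_\sigma(S)-x_\sigma)\big).$$
Together with (10), this shows that every coordinate, including 0, satisfies
$$\Phi_\sigma\le x_0\big(-\delta S+C(S-h_\sigma(x_\sigma))\big).$$

There is therefore $\kappa<1$, independent of $L$, such that $\Phi_\sigma\le-\delta Sx_0/2$ whenever $h_\sigma(x_\sigma)\ge\kappa S$. The remaining coordinates contribute at most $CL\kappa^{L-1}x_0$ to $\nabla\psi\cdot\Phi/\psi$, with $C$ independent of $L$.

If some $h_\sigma(x_\sigma)$ equals $S$, that coordinate contributes at most $-Lx_0/C$. Otherwise $x_0<c_0<\tau+\alpha_0$. In both cases, a large fixed $L$ and a small $\eta$ give
$$x_0-\tau+\nabla\psi\cdot\Phi/\psi\le\alpha_0-2\eta(1+x_0).\tag{11}$$

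*The jumps.* Put $\bar\xi=(F,\xi)$. An update sends $W$ to $W+1$ and $\bar x$ to $\bar x+(\bar\xi-\bar x)/(W+1)$. We have $|\nabla\psi|\le C\psi/S$ and $|\nabla^2\psi|\le C\psi/S^2$. If $1+|\bar\xi|\le\varepsilon_0W$, Taylor's theorem bounds the relative change in $\Lambda^q$ above by
$$\frac qW\Big(1+\frac{\nabla\psi\cdot(\bar\xi-\bar x)}\psi\Big)+\frac{C_q\varepsilon_0}W\Big(1+\frac{|\bar\xi|}S\Big).$$
Since $\nabla\psi\ge0$, this expression is always at least $-C_q/W\ge-1$. It therefore also bounds the relative change when the process is sent to zero.

Updates occur at rate $x_0W+\mu$, and (1) bounds the conditional mean of $|\bar\xi|$ by $CS$. Adding the decay between updates, the drift of $\Lambda^q$ divided by $\Lambda^q$ is at most
$$q(x_0-\tau+\nabla\psi\cdot\Phi/\psi)+C_q\varepsilon_0(1+x_0).$$
By (11), this is at most $q(\alpha_0-\eta)$ for small $\varepsilon_0$. Localization and Fatou's lemma finish the proof. ∎

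### C.3 Proof of Theorem 4.1(a)

Fix $n$. Let $\mathcal B_m$ be the event that $Q_i\le m$ for all $i\ge1$ in $(n-m^3,n]$. We claim that $\mathcal B_m\setminus\mathcal B_{m/2}$ is negligible.

Apply Lemma C.2 with $\alpha_0=0$. Choose $\theta'\in(\theta,1)$ and $\varepsilon>0$ with $\theta'+L\varepsilon<1$. Work on $\mathcal B_m$, outside the exceptional events of Lemmas B.1 and C.1. Call a maximal time interval on which $W>m^{\theta'}$ an *excursion*. Jumps in $(n_1,n]$ are $O(m^\theta)$. For large $m$, the supermartingale is therefore neither stopped nor sent to zero during an excursion in that range.

At an update $i\in(n_2,n]$ outside all excursions, Lemma C.1 gives $Q_i\le2m^{\theta'+\varepsilon}\le m/2$.

An excursion that starts at an update in $(n_2,n]$ starts with $W\le m^{\theta'}+1$. By Lemma C.1 and (9), it starts with $\Lambda\le Cm^{\theta'+L\varepsilon}$. By the maximal inequality, it reaches $Q>m/2$ by update $n$ with probability at most $C_qm^{-q(1-\theta'-L\varepsilon)}$. There are at most $m^3$ starting points, and $q$ is arbitrary.

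If $n_0>0$, one excursion may already be in progress at update $n_2$, with $\Lambda\le Cm^{L+1}$. By (5), $t_{n_3}-t_{n_2}\ge m/(2\tau)$. Since $\Lambda\ge1/C$ during an excursion, Lemma C.2 with $q=1$ shows that this excursion lasts until update $n_3$ with exponentially small probability. As $n_3\le n-m^3/8$, the claim follows.

For fixed $n$, the event $\mathcal B_m$ is certain once $m$ is large enough. Summing over powers of two gives
$$\mathbb P(Q_n>m)\le\sum_{l\ge1}\mathbb P(\mathcal B_{2^lm}\setminus\mathcal B_{2^{l-1}m})\le C_qm^{-q},$$
uniformly in $n$. Thus
$$\sup_n\mathbb EQ_n^q<\infty\qquad\text{for all }q.\tag{12}$$

If $t_n\le T$, then (5) and the Cauchy–Schwarz inequality give $\sum_{i=2}^nW_i\ge(n-1)^2/(\tau T+\log n)$. By (12),
$$\mathbb P(t_n\le T)\le C_q\Big(\frac{\tau T+\log n}{n-1}\Big)^q.\tag{13}$$
This yields non-explosion and the moment bounds for $N(T)$. ∎

## Appendix D. Instability

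Assumption 3.3 is not used until the last paragraph. Since $J$ is nondecreasing, $R^*>1$ implies that $J(\alpha)>\alpha+\beta$ for some $\alpha>0$. Fix any such $\alpha$, put $c=\tau+\alpha$, and let
$$\mathcal E=\{\limsup t_n/\log n\le1/\alpha,\ \ \liminf W_n/n>0\}.$$

We show that, for each $C_0$, $\mathbb P(\mathcal E\mid\mathcal F_j)$ is bounded below by a positive constant on $\{W_j\le C_0\}$. Condition on such a history, and renumber so that $j=0$ and $t_0=0$. All constants and error terms below are deterministic and depend on the history only through $C_0$. The notation $\tilde O$ hides powers of $\log(n+1)$.

*Step 1: forcing.* Run the model with intensity $\tilde\lambda=\max(\lambda,cW)$, and put $E_n=\int_{t_{n-1}}^{t_n}\tilde\lambda$. Let $\Delta_n$ be the largest number of children of an update in $[1,n]$ after $n$ steps. By (6) and standard bounds for independent exponentials, with probability at least $3/4$,
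$$\Big|\sum_{i\le n}(E_i-1)\Big|\le Cn^{2/3},\qquad E_n+\Delta_n\le C\log^2(n+1)\qquad\text{for all }n.\tag{14}$$
We have
$$W_n-W_{n-1}=1-\tau\int_{t_{n-1}}^{t_n}W\ge1-\tau E_n/c.$$
Also $1\le W_n\le C_0+n$. So (14) gives
$$W_n\asymp n,\qquad W_n\ge\alpha n/c-O(n^{2/3}),\qquad s_n\le\frac{E_n}{c(W_n-1)}.\tag{15}$$
In particular, $\mathcal E$ occurs.

*Step 2: motifs accumulate.* Let $X^g$, $x^g$ and $\xi^g$ count only instances whose trace has $g$ elements, all positive. The proof of Lemma 3.1 gives
$$\mathbb E[\xi_n^1\mid\mathcal F_{n-}]=b,\qquad \mathbb E[\xi_n^{g+1}\mid\mathcal F_{n-}]=Ax_{n-}^g.$$
Traces are connected, so $|\xi_n^g|\le C_g(1+\Delta_n)^g$. Under (14), both $\xi_n^g$ and $x_n^g$ are $\tilde O(1)$.

For a coordinate $y=x_\sigma^g$, we have the exact recursion
$$y_n=(1-1/W_n)e^{-D_\sigma s_n}y_{n-1}+\xi_{n,\sigma}^g/W_n.$$
By (15), for large $n$,
$$y_n\ge y_{n-1}+\frac{\xi_{n,\sigma}^g-(1+D_\sigma E_n/c)y_{n-1}}{W_{n-1}}-\tilde O(n^{-2}).$$

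Replace $\xi_{n,\sigma}^g$ by its conditional mean and $E_n$ by 1. The resulting errors, stopped after the first failure of (14), are martingale differences with variances $\tilde O(n^{-2})$. By Doob's inequality on dyadic blocks, their tail sums are $O(n^{-1/3})$ with probability as close to one as desired.

Since $\sum1/W_n=\infty$ and $x_{n-}^g=x_{n-1}^g+o(1)$, induction on $g$ now gives
$$x_n^g\ge(B_cA)^{g-1}B_cb-o(1).$$

Let $\hat F_n\le F_n$ count only motif instances whose trace is positive and has at most $g_0$ elements. For large fixed $g_0$, there is $\delta>0$ such that, for large $n$,
$$\mathbb E[\hat F_n\mid\mathcal F_{n-}]\ge\alpha+\beta+3\delta.$$
Since $\hat F_n=\tilde O(1)$, the same martingale argument bounds its centered partial sums by $O(n^{2/3})$. We may choose the constants so that all these estimates hold together with probability at least $1/2$.

*Step 3: the forcing switches off.* Put $U_n=V_n-cW_n$. Then
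$$U_n-U_{n-1}\ge\hat F_n-c-\beta E_n+c\tau\int_{t_{n-1}}^{t_n}W.$$
Choose $\kappa>0$ with $c\tau/(c+2\kappa)\ge\tau-\delta$. If $n$ is large and $U_{n-1}\le\kappa W_{n-1}$, then $\tilde\lambda\le(c+2\kappa)W$ throughout the next gap. In that case,
$$U_n-U_{n-1}\ge\hat F_n-c+(\tau-\beta-\delta)E_n.$$
Summed over $(j,n]$, the right side is at least $2\delta(n-j)-O(n^{2/3})$.

Any single step lowers $U$ by at most $\tilde O(1)$. Split the sum at the last large index $j\le n$ with $U_j>\kappa W_j$, if there is one. This gives $U_n\ge n/C$ for all large $n$. Within a gap, $V$ falls by at most $\beta E_n$ and $W$ decreases. Hence $\tilde\lambda=\lambda$ after update $N_1$, for a deterministic $N_1$.

*Step 4: removing the forcing.* It follows that the process forced only until update $N_1$ gives $\mathcal E$ probability at least $1/2$. The density of the true law with respect to that law is
$$\prod_{i\le N_1}\frac{\lambda(t_i)}{\tilde\lambda(t_i)}\ \exp\int_0^{t_{N_1}}(\tilde\lambda-\lambda)\ \ge\ \Big(\frac{\mu}{\mu+c(C_0+N_1)}\Big)^{N_1}.$$
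This proves the uniform lower bound. On $\mathcal E$ we have $\liminf t^{-1}\log N(t)\ge\alpha$.

By Lévy's zero–one law, $\mathcal E$ occurs almost surely on $\{\liminf W_n<\infty\}$. These events are disjoint, so $W_n\to\infty$ almost surely. In the original numbering,
$$\tau t_n\le\log Z_n=-\sum_{i=2}^n\log(1-1/W_i)=o(n).$$
This proves Theorem 4.1(b).

For (c), take $\alpha_0$ above the largest root of $R=1$. Lemma B.1 with $m=n$ and the Borel–Cantelli lemma give $F_n+|\xi_n|=O(n^\theta)$ almost surely. On $\mathcal E$, the supermartingale of Lemma C.2, started late enough, is therefore never stopped and is not sent to zero at any update. It is almost surely bounded, so $n=O(W_n)=O(e^{\alpha_0t_n})$. Now let $\alpha_0$ decrease to the root. ∎

## Appendix E. Ergodic averages and likelihood

Assume the hypotheses of Theorem 4.3. Encode update $n$ by the symbol $\zeta_n$, consisting of $s_n$, the lag $n-\pi(n)$, the position of the anchor within its update, and the template. Allowing infinite gaps and lags makes the symbol space compact.

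### E.1 Proof of Theorem 4.3

*A common component of the future.* A *chain* is a sequence of updates, each anchored in the preceding one. Along a random chain, the potential of Lemma B.1 contracts in mean by the factor $p'$ at each step. Hence there is a fixed chain, of some length $g$, whose choices have positive probability and whose last bag is at distance greater than $k$ from its first anchor.

Suppose that $Q_n\le M$. When update $i+1$ is anchored in update $i$, the predecessor construction gives $F_{i+1}+|\xi_{i+1}|\le C(1+|X_i|)$. So if the next $g$ updates follow the fixed chain, $Q$ remains below a constant $M'$. These updates follow the chain, with gaps in $[0,1]^g$, with a density bounded below in terms of $M$ alone.

Given those gaps, let $\mathbb P'$ be the law of the process whose seed is the chain, with $\omega$ taken from its last template. Primes will denote quantities of that process. If all later anchors lie in update $n+g$ or its descendants, the later values of $F$ agree in the two processes. The true intensity then exceeds the primed intensity by a term with integral at most $M'/\beta$.

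Comparing densities over finitely many steps shows that the law of the symbols after $n+g$ dominates
$$e^{-M'/\beta}\prod_{i\ge1}\frac{Z_i'}{Z_i'+M'}\;d\mathbb P'.$$
By (12) for the new seed, $W_i'\le\sqrt i$ eventually. By (5), the product is therefore almost surely positive. Integrating over the gaps gives nonzero measures $\nu_M$, all with the same null sets, such that
$$\mathbb P\big((\zeta_{n+g+i})_{i\ge1}\in\cdot\mid\mathcal F_n\big)\ge\nu_M\qquad\text{on }\{Q_n\le M\}.\tag{16}$$

*Bounded averages.* By (12), $\liminf Q_n<\infty$ almost surely. By (16) and Lévy's law, every shift-invariant event of positive $\nu_M$-measure has probability one. In particular, invariant events are trivial.

Choose $M$ with $\inf_n\mathbb P(Q_n\le M)\ge1/2$. Any weak limit point of the Cesàro averages of the shifted laws of $\zeta$ is stationary and dominates $\nu_M/2$. By Birkhoff's theorem, the averages of any bounded Borel function of finitely many consecutive symbols converge $\nu_M$-almost everywhere. They therefore converge $\mathbb P$-almost surely, to a constant.

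The bound $s_n\le E_n/\mu$ lets us remove a truncation of the gaps. Hence $t_n/n$ converges almost surely to a finite constant, which is positive by (13). This proves the claim about $N(T)/T$.

*Unbounded averages.* Call a sequence *regular* if it satisfies two conditions:

- it is bounded in every $L^q$;
- uniformly for large $n$, it can be approximated arbitrarily well in $L^1$ by a fixed bounded function of the last finitely many symbols.

The averages of a regular sequence converge in $L^1$ to a constant. Continuous functions of polynomial growth preserve regularity.

By (12), the maximum of $W$ over $l$ consecutive updates exceeds $\sqrt l$ with probability $O(l^{-q})$ for every $q$. By (8), bag $n$ is therefore farther than $k$ from $G_{n-l}$ with probability tending to one as $l\to\infty$, uniformly in $n$. On that event, $f_n$ is a function of the last $l$ symbols. Since $|f_n|\le CV_n$, the sequence $f_n$ is regular. ∎

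### E.2 Proof of Theorem 4.4

The same bound on $W$, with (5), shows that all $L^q$ norms of $e^{-\kappa(t_n-t_{n-l})}$ decay faster than any power of $l$, for each $\kappa>0$. Hence
$$\sum_{j\le n}u_j(t_n-t_j)^ie^{-\kappa(t_n-t_j)}$$
is regular for every regular $u$ and every integer $i\ge0$. The sequence $t_{n-1}-t_{\pi(n)}$ is also regular, since the lags are tight and its conditional moments are bounded by such sums.

Up to a constant, update $n$ contributes
$$\log\big(\mu+V^\vartheta_{n-1}e^{-\beta s_n}\big)-\mu s_n-V^\vartheta_{n-1}\frac{1-e^{-\beta s_n}}\beta-\tau(t_{n-1}-t_{\pi(n)})-\log W^\vartheta_{n-1}$$
to the log-likelihood. This term and its first three derivatives are regular, and their suprema over $\Theta$ are bounded in every $L^q$. So the averaged log-likelihood and Hessian converge in probability, uniformly on $\Theta$. The same moment bounds show that the unfinished gap at $T$ contributes $o_{\mathbb P}(\sqrt T)$ to $l_T$ and its derivatives.

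*Identification.* The limiting deficit in log-likelihood at $\vartheta$ is the averaged conditional Kullback–Leibler divergence. Suppose that it vanishes. In this paragraph, convergence means convergence in probability along indices of density one.

The divergence between two gap laws is continuous in $(V,V^\vartheta)$ and vanishes only when their hazards agree. By tightness,
$$\mu=\mu_0,\qquad V_n^\vartheta-V_n\to0,\qquad(\beta-\beta_0)V_n\to0.$$
Since $V_n\ge K_0\cdot f_n$ and $\Sigma$ is nonsingular, $\beta=\beta_0$. Then
$$(K-K_0)\cdot f_n=(V_n^\vartheta-V_n)-e^{-\beta s_n}(V_{n-1}^\vartheta-V_{n-1})\to0,$$
so $K=K_0$.

For large $C$, the event $\{W_n\le C,\ 1/C\le s_n\le C\}$ has probability at least $1/2$. On this event, updates $n-1$ and $n$ each have probability bounded below of being the next parent. The ratio of these probabilities under $\vartheta$ is $e^{-\tau s_n}$. This forces $\tau=\tau_0$, and consistency follows.

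*Positive information.* Fix a direction $(\dot\mu,\dot K,\dot\beta,\dot\tau)$, and let $\dot V_n$ be the corresponding derivative of $V_n^\vartheta$ at $\vartheta_0$. Given $\mathcal F_n$, the next gap and the next parent are independent. The derivative of the hazard of the gap is
$$\dot\mu+(\dot V_n-\dot\beta V_ns)e^{-\beta_0s}.$$
The functions $1$, $e^{-\beta_0s}$ and $se^{-\beta_0s}$ are linearly independent. On $\{V_n\le C\}$, the conditional variance of the score is therefore at least a positive constant times
$$\dot\mu^2+\dot V_n^2+\dot\beta^2V_n^2+\dot\tau^2\,\mathrm{Var}(t_{\pi(n+1)}\mid\mathcal F_n).$$
If the averaged variance vanishes, the identification argument gives $\dot\mu=\dot\beta=0$, then $\dot K=0$ and $\dot\tau=0$. The limiting information per update is thus positive definite. By the conditional information identity, it is the negative of the limiting Hessian per update.

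*Normality.* The scores are martingale differences with bounded moments and convergent averaged conditional covariances. The martingale functional central limit theorem (Hall & Heyde 1980) applies. Since $N(T)/T$ has a positive constant limit,
$$T^{-1/2}\nabla l_T(\vartheta_0)\Rightarrow\mathcal N(0,\mathcal I),$$
where $\mathcal I$ is that limit times the information per update. Expanding the score equation about $\vartheta_0$, as in Ogata (1978), completes the proof. ∎
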